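# Invariant Graph Networks of Bounded Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The equivariant linear layers of Maron, Ben-Hamu, Shamir and Lipman have a number of parameters per pair of channels that does not depend on the number of nodes $n$. The expressive power of the resulting networks is usually described by treewidth, but this description lets the number of channels grow with $n$. We ask what ReLU networks compute when it does not grow.

We show that the answer is governed by *pathwidth*. An order-$k$ network counts homomorphisms from a graph $F$ with $O(1)$ channels if $F$ has pathwidth below $k$. It needs $\Theta(\log n)$ channels if only the treewidth is below $k$. The characterization extends to all subgraph counts, and the same boundary holds for classification. Hence tensor order gives an infinite strict hierarchy even among properties determined by color refinement. We also determine when one set of weights reproduces a ReLU message passing network on all graphs. At order two this fails for both sum and mean pooling, and succeeds if sums are divided by $\sqrt n$.

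## 1 Introduction

We study networks whose input is the adjacency matrix $A$ of a simple graph $G$ on $n$ nodes. Maron et al. (2019a) showed that the permutation equivariant linear maps $\mathbb R^{n^k}\to\mathbb R^{n^l}$ are spanned by the indicator tensors $B^\gamma$ of the equality patterns $\gamma$ of $k+l$ indices. The number of patterns is the Bell number $\mathrm b(k+l)$, so one architecture applies to graphs of every size. Which functions does one architecture compute at every size?

An *order-$k$ network*, $k\ge2$, alternates equivariant affine layers with the entrywise ReLU $\sigma$ and ends with an invariant affine layer. Each hidden layer is a list of *channels*, which are tensors of order at most $k$. Channels of order zero provide the usual fully connected layers. The *depth* $L\ge1$ is the number of hidden layers, the *width* $W$ is the largest number of channels in a layer, and the *size* $S$ is the total number of channels. Until Section 5, the weights are arbitrary real numbers and may depend on $n$.

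Let $\hom(F,G)$ be the number of homomorphisms from $F$ to $G$, and let $t(F,G)=\hom(F,G)/n^{|V(F)|}$. Our targets are the *polynomial invariants*

$$f(G)=\sum_F c_F(n)\hom(F,G).\tag{1}$$

The sum runs over finitely many non-isomorphic simple graphs without isolated vertices, the empty graph being allowed, and each $c_F$ is a nonzero polynomial. All subgraph and induced subgraph counts have this form (Curticapean et al., 2017).

A graph has *pathwidth* $\mathrm{pw}(F)<k$ if there is a sequence of vertex sets of size at most $k$, called bags, such that each vertex occupies a nonempty interval of bags and each edge lies in a bag. Replacing the sequence by a tree, and intervals by subtrees, defines the *treewidth* $\mathrm{tw}(F)$. We write $\mathrm{pw}(f)$ and $\mathrm{tw}(f)$ for the maxima over the graphs in (1).

In this paper we determine the least size of an order-$k$ network computing $f$ on all $n$-node graphs, for large $n$ (Theorem 1):

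| Tensor order | Least size |
|---|---|
| $k>\mathrm{pw}(f)$ | $O(1)$ |
| $\mathrm{tw}(f)<k\le\mathrm{pw}(f)$ | $\Theta(\log n)$ |
| $k\le \mathrm{tw}(f)$ | no network exists |

The last row is known, and the upper bounds implement standard dynamic programs. The main contribution is the lower bound in the middle row.

For example, let $s_u$ be the sum of the degrees of the neighbors of $u$. Two rounds of color refinement determine both $\sum_u s_u^2$ and $\sum_u s_u^3$. The first counts homomorphisms from a path, and an order-2 network of bounded size computes it. The second counts homomorphisms from the tree with three legs of length two, which has pathwidth 2. At order 2 it needs $\Theta(\log n)$ channels, while at order 3 bounded size suffices.

The boundary is the same when only one output bit is required. For connected $F$, bounded size networks decide whether $t(F,G)>1/2$ if and only if $k>\mathrm{pw}(F)$ (Theorem 2). Since trees have unbounded pathwidth, every additional tensor order decides new properties that color refinement already determines.

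Lastly, Maron et al. (2019a) proved that their model approximates message passing on compact sets. Theorem 3 determines when the simulation holds with the same weights for all $n$. At order 2 it fails for their basis $B^\gamma$, and for the normalized basis of their implementation. It holds for every rational normalization exponent strictly between these two.

## 2 Previous work

**Expressive power at a fixed number of nodes.** Order-$k$ networks separate the same graphs as the $(k-1)$-dimensional Weisfeiler–Leman (WL) test, where dimension one is color refinement (Maron et al., 2019b; Geerts & Reutter, 2022). Equivalently, they see homomorphism counts from graphs of treewidth below $k$ (Dvořák, 2010; Dell et al., 2018). Building on Neuen (2024), Lanzinger & Barceló (2024) showed that this test determines a polynomial invariant $f$ exactly when $\mathrm{tw}(f)<k$. These results do not distinguish the first two rows of our table.

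**One network for all sizes.** For message passing, this setting was studied by Barceló et al. (2020), Rosenbluth et al. (2023), Khalife & Basu (2023) and Grohe & Rosenbluth (2024). We borrow from the last three the idea that a ReLU network is piecewise polynomial on a parametrized family of graphs. Their results separate variants of message passing, or separate it from color refinement. Ours characterize the computable polynomial invariants at every tensor order.

Cai & Wang (2022), Herbst & Jegelka (2025) and Yao et al. (2026) study invariant networks on graph limits. In their approximation results the network may grow as the error decreases. We determine when it must grow.

**Pathwidth and linear computation.** Pathwidth describes the homomorphism tensors generated without entrywise products (Grohe et al., 2022). It also governs monotone branching programs (Komarath et al., 2022) and symmetric skew circuits (Dwivedi et al., 2026) for homomorphism polynomials. These models lack comparisons, which a ReLU network can use to multiply, at logarithmic cost (Liang & Srikant, 2017). We show that no use of comparisons avoids this cost.

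Our test graphs label nodes by assignments to incident edges, in the spirit of Cai et al. (1992). We count activation patterns layer by layer as in Bartlett et al. (1998).

## 3 Counting with networks of bounded size

We begin with the constructions. Throughout, $F=(V,E)$.

**Proposition 1.** *(a) If $\mathrm{pw}(F)<k$, then $t(F,\cdot)$ is computed by an order-$k$ network of width 2 and depth independent of $n$.*

*(b) If $\mathrm{tw}(F)<k$, then for every integer $\ell\ge1$ it is computed by an order-$k$ network of depth $O(\ell)$ and width $O(n^{|V|/\ell})$.*

*Proof.* The usual dynamic program over a tree decomposition (Díaz et al., 2002) keeps one tensor per bag, with one index per vertex of the bag. Starting from the scalar 1, it obtains $t(F,G)$ by a bounded number of steps of four kinds:

1. Introduce a vertex by replicating the tensor along a new index.
2. Forget a vertex by averaging over its index.
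3. Introduce an edge by multiplying each entry $T_{\mathbf a}$ by $A_{a_ia_j}$.
4. Join two branches by multiplying two tensors entrywise.

All entries lie in $[0,1]$ and are integer multiples of $n^{-|V|}$. Steps 1 and 2 are equivariant linear maps, and step 3 is $\sigma(T_{\mathbf a}+A_{a_ia_j}-1)$. A path decomposition has no joins, so one channel for $T$ and one for $A$ prove (a). For (b), perform step 4 by applying the multiplication network of Appendix A to every entry. ∎

### 3.1 Test graphs

Fix a nonempty graph $F$ without isolated vertices, and put $m=|V|+|E|$. Take positive integer parameters $x_v$ for $v\in V$ and $y_e$ for $e\in E$. The graph $G(x,y)$ has one *class* of nodes for each $v\in V$:

$$U_v=[x_v]\times\prod_{e\ni v}[y_e].$$

Thus a node of $U_v$ has a serial number in $[x_v]$ and an *$e$-label* for each edge $e$ at $v$. Nodes of $U_v$ and $U_{v'}$ are adjacent exactly when $e=vv'$ is an edge of $F$ and their $e$-labels agree.

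We will follow the coefficient of the monomial

$$\mu=\prod_{v\in V}x_v\prod_{e\in E}y_e .$$

Call a monomial *regular* if, for every edge $e=vv'$, it contains $y_e$ exactly when it contains $x_v$ or $x_{v'}$. Products of regular monomials are regular.

**Lemma 1.** *Let $F'$ have no isolated vertices. Then $\hom(F',G(x,y))$ is a polynomial whose monomials are regular. The coefficient of $\mu$ is $|\mathrm{Aut}\,F|$ if $F'\cong F$, and zero otherwise.*

*Proof.* Recording only classes turns a homomorphism to $G(x,y)$ into a homomorphism $\phi:F'\to F$. The number of homomorphisms that give $\phi$ is

$$\prod_v x_v^{|\phi^{-1}(v)|}\prod_e y_e^{c_e},$$

where $c_e$ is the number of components of the subgraph of $F'$ induced on $\phi^{-1}(e)$. This monomial is regular. It equals $\mu$ exactly when $\phi$ is bijective on vertices and covers every edge, that is, when $\phi$ is an isomorphism. ∎

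A *test graph* is a disjoint union of $r$ *blocks* $G(x^1,y^1),\dots,G(x^r,y^r)$, a clique on $w\ge0$ nodes, and $z\ge0$ isolated nodes. The clique and the isolated nodes form two further classes. For fixed $n$,

$$z=n-w-\sum_{i=1}^r\sum_{v\in V}x^i_v\prod_{e\ni v}y^i_e.\tag{2}$$

Theorem 1 needs only $r=1$ and $w=0$. The general case is used in Section 4 and Appendix B.

The *type* of a tuple of at most $k$ nodes records the class of each entry, which entries are equal, and which entries in a common block have equal $e$-labels, for each $e$. Adjacency is a function of the type. The number of types is $\theta=O(r^k)$, with a constant depending only on $F$ and $k$.

### 3.2 Frozen networks

A *gate pattern* assigns 0 or 1 to each pair of a channel and a type. The corresponding *frozen network* replaces every ReLU by multiplication with the gate of its channel and of the type of its index tuple. We regard the output as a pre-activation indexed by the empty tuple.

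**Proposition 2.** *Fix $n$, an order-$k$ network and a gate pattern. On test graphs, each pre-activation of the frozen network at a tuple $\mathbf b$ is a polynomial in $(x,y,w)$ of degree at most $km(L+1)$. This polynomial depends on $\mathbf b$ only through its type.*

*If $\mathrm{pw}(F)\ge k$ and $\mathbf b$ does not meet block $i$, then in every monomial of this polynomial, the factor in the variables $x^i,y^i$ is regular and different from $\mu(x^i,y^i)$.*

*Proof.* Expand the layers. Apart from its own bias, a pre-activation in layer $\ell\le L+1$ is a linear combination of sums

$$\sum_{\mathbf a^j,\dots,\mathbf a^{\ell-1}}\ \prod_{s=j}^{\ell-1} g_s(\mathbf a^s)\,B^{\gamma_s}_{\mathbf a^s,\mathbf a^{s+1}},\qquad \mathbf a^\ell=\mathbf b.$$

Each $\mathbf a^s$ has at most $k$ entries, which we call the variables of *row* $s$. Each $g_s$ is a function of the type. It is a gate, except that $g_j$ is either the input $A$ or a gate times a bias.

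Expand every $g_s$ into indicators of types. In these indicators and in the tensors $B^{\gamma_s}$, write each inequality as one minus an equality. We get a linear combination, with coefficients independent of the parameters, of the numbers of solutions of systems with three kinds of constraints:

- each summed variable lies in a prescribed class;
- some variables in the same row or in consecutive rows are equal;
- some variables in the same row and block have equal $e$-labels.

Merge the variables linked by constraints of the second kind. *Each merged variable occupies an interval of rows, and each row meets at most $k$ merged variables.* Call a merged variable fixed if it contains an entry of $\mathbf b$, and free otherwise. For each block and each $e$, the third kind of constraint partitions the merged variables that carry an $e$-label into groups with a common label.

Whether the system is consistent depends only on the type of $\mathbf b$. If it is, the number of solutions is a monomial. Every free variable contributes $x_v^i$, $w$ or $z$, according to its class. Every label group without a fixed variable contributes $y_e^i$.

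Now substitute (2) and expand. Each factor $z$ becomes a constant, or $-w$, or $-x_v^i\prod_{e\ni v}y_e^i$. Up to sign, the last is the contribution of a *new* variable of class $U_v$ in block $i$ that is linked to no other variable. There are at most $k\ell$ free variables, each accounting for degree at most $m$. This proves the first claim.

Suppose $\mathbf b$ does not meet block $i$, so that this block has no fixed variable. Counting new variables too, the exponent of $x_v^i$ is the number of variables of class $U_v$, and the exponent of $y_e^i$ is the number of $e$-label groups. Hence the factor belonging to block $i$ is regular.

Assume this factor is $\mu$. Then there is exactly one variable $\xi_v$ for each $v\in V$. For an edge $e=vv'$, only $\xi_v$ and $\xi_{v'}$ carry an $e$-label, and they form one group. So a constraint links them directly. In particular neither is new, and they share a row. The sets $\{v:\xi_v\text{ occupies row }s\}$ therefore form a path decomposition of $F$ with bags of size at most $k$. This contradicts $\mathrm{pw}(F)\ge k$. ∎

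On any one test graph, the true network agrees with a frozen network. Indeed, proceed layer by layer and set a gate to 1 exactly when its pre-activation polynomial is positive at the given parameters. We call the result the gate pattern of these parameters.

### 3.3 The lower bound

We need a quantitative form of the Schwartz–Zippel lemma.

**Lemma 2.** *Let $Q$ be a polynomial in $m$ variables of degree at most $D$. If $|Q|\le\eta$ on a subset of $[R]^m$ of density greater than $mD/R$, then all coefficients of $Q$ have absolute value at most $(4R)^{mD}\eta$.*

*Proof.* For $m=1$, Lagrange interpolation at $D+1$ integers in $[R]$ gives the bound $(D+1)(R+1)^D\eta\le(4R)^D\eta$.

For $m>1$, consider the lines in the last coordinate direction. A fraction greater than $(m-1)D/R$ of them contain more than $D$ points of the subset. On each such line, the coefficients of $Q$ as a polynomial in the last variable are bounded by $(4R)^D\eta$. Apply induction to these coefficients. ∎

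**Proposition 3.** *Let $F$ occur in (1), with $\mathrm{pw}(F)\ge k$. There is $C=C(f,k)$ such that the largest error $\eta$ of any order-$k$ network in computing $f$ on $n$-node graphs satisfies the following.*

*(a) If $n\ge2^{CS}$, then $\eta\ge|c_F(n)|\,n^{|V|}\,2^{-CS^2}$.*

*(b) If $n\ge(2LW)^{CL}$ and $c_F(n)\neq0$, then $\eta>0$.*

*Proof.* Use test graphs with $r=1$ and $w=0$. Let $D=O(L)$ bound the degrees of $f$ and of the polynomials in Proposition 2. Let $K$ be an integer bounding the number of gate patterns that occur.

We may always take $K=2^{\theta S}$. We may also take $K=(2LW)^{O(L)}$. To see this, recall that $s$ real polynomials of degree at most $D$ in $m$ variables have at most $(8eDs)^m$ sign patterns (Warren, 1968; Goldberg & Jerrum, 1995). Given the earlier gates, those of the next layer are determined by the signs of at most $\theta W$ such polynomials.

Put $R=mDK+1$ and $\lambda=\lfloor n/(mR^m)\rfloor$. With the first choice of $K$ in (a) and the second in (b), we have $\lambda\ge1$ when $C$ is large. Each $p\in[R]^m$ gives an $n$-node test graph with $x_v=\lambda p_v$ and $y_e=p_e$. Some gate pattern occurs on a set of density at least $1/K>mD/R$. Let $P$ be its output polynomial, so that $|f-P|\le\eta$ on this set.

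By Lemma 1, the coefficient of $\mu$ in $f$ is $c_F(n)|\mathrm{Aut}\,F|$. By Proposition 2, its coefficient in $P$ is zero. Applying Lemma 2 to $f-P$ as a polynomial in $p$ gives

$$|c_F(n)|\,\lambda^{|V|}\le(4R)^{mD}\eta .$$

This proves (b). For (a), note that $R\le2^{O(S)}$, $D=O(S)$ and $\lambda\ge n2^{-O(S)}$. ∎

Propositions 1 and 3 together give the characterization.

**Theorem 1.** *Let $f$ be a polynomial invariant and $k\ge2$. For all large $n$, the least size of an order-$k$ network computing $f$ on all $n$-node graphs is $O(1)$ if $\mathrm{pw}(f)<k$, and $\Theta(\log n)$ if $\mathrm{tw}(f)<k\le\mathrm{pw}(f)$. If $k\le\mathrm{tw}(f)$, there is no such network.*

*In the middle case there are $c,C,L_0>0$ such that, for each fixed depth $L\ge L_0$ and all large $n$, the least width lies between $n^{c/L}$ and $n^{C/L}$.*

*Proof.* For the upper bounds, run the networks of Proposition 1 in parallel, with $\ell=\lceil\log n\rceil$ or $\ell=\Theta(L)$. The lower bounds are Proposition 3, since $c_F(n)\ne0$ for large $n$.

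If $k\le\mathrm{tw}(f)$, then $f$ differs on two graphs that the $(k-1)$-dimensional WL test does not separate (Lanzinger & Barceló, 2024). Add $z$ isolated nodes to both. They remain equivalent, so every order-$k$ network agrees on them (Geerts & Reutter, 2022). The difference of their $f$-values is a nonzero polynomial in $z$, and so is nonzero for all large $z$. ∎

**Approximation.** Suppose $\mathrm{pw}(F)\ge k$. By Proposition 3(a), networks of size $S$ make an error of at least $2^{-CS^2}$ on the density $t(F,\cdot)$ for all large $n$. Thus the error does not tend to zero, even if the weights are retrained for every $n$. We do not claim that the exponent $S^2$ is optimal.

**Other activations.** A continuous piecewise linear activation is a finite combination of ReLUs, so the lower bounds apply to it too. If squaring is available as an activation, joins have constant cost and treewidth is again the boundary.

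## 4 Graph classification

A classifier need not compute a count in order to compare it with a threshold. It could, for example, compute a positive multiple of the difference. We exclude all such possibilities by using many blocks. No margin is assumed.

**Theorem 2.** *Let $F$ be connected with at least one edge, let $0<\tau<1$, and let $k\ge2$. If $\mathrm{pw}(F)<k$, then for every $n$ there is an order-$k$ network of size $O(1)$ whose output is positive exactly when $t(F,G)>\tau$. If $\mathrm{pw}(F)\ge k$, then for each $S$ such a network of size at most $S$ exists for only finitely many $n$.*

*Proof.* The first claim follows from Proposition 1. For the second, suppose that such networks exist for infinitely many $n$. Put

$$q=|V|,\qquad D=km(S+1),\qquad r=2D+k,\qquad h(x,y)=\hom(F,G(x,y)).$$

The polynomial $h$ is homogeneous of degree $q$ in $x$. Use test graphs with $r$ blocks. Over all gate patterns, channels and types, Proposition 2 provides at most $K=(S+1)\theta2^{\theta S}$ polynomials for each $n$.

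Fix an integer $R>rmK\,qD\deg h$. Choose $\kappa\in(0,\tau)$ with $(1-\kappa)^q>\tau$, and put $\delta=\kappa/(rmR^m)$. For $p=(p^1,\dots,p^r)\in[R]^{rm}$, set

$$x^i_v=\lfloor\delta n\rfloor p^i_v,\qquad y_e^i=p_e^i,\qquad w=\omega n.$$

The blocks use at most $\kappa n$ nodes. Since $F$ is connected,

$$t(F,G)=\omega^q+\delta^qH(p)+o(1),\qquad H(p)=\sum_{i=1}^r h(p^i),\tag{3}$$

uniformly as $n\to\infty$.

*Step 1: a polynomial that vanishes on many boundary points.* Let $n$ be large and fix $p$. The density is below $\tau$ at $w=0$ and above $\tau$ at $w=\lfloor(1-\kappa)n\rfloor$. So the answer changes between two consecutive values of $w$.

One of the $K$ polynomials is positive at one of these values and nonpositive at the other. If the two gate patterns agree, take the output polynomial. Otherwise take a pre-activation in the first layer where they differ. This polynomial has a real zero between the two values.

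One polynomial $Q_n$ serves at least a fraction $1/K$ of the points $p$. Write it in the variables $(p,\omega)$, and scale it so that its largest coefficient has absolute value one. Pass to a subsequence on which the set $\mathcal P$ of points served is constant, the set $J$ of at most $k$ blocks met by the type of $Q_n$ is constant, and $Q_n$ converges to some $Q\ne0$. By (3),

$$Q\bigl(p,(\tau-\delta^qH(p))^{1/q}\bigr)=0\qquad(p\in\mathcal P).$$

The polynomial $Q$ has degree at most $D$. Its monomials obey the restrictions of Proposition 2 in every block outside $J$.

*Step 2: an identity of power series.* The product of $Q(p,\zeta\omega)$ over the $q$-th roots of unity $\zeta$ is a polynomial in $p$ and $\omega^q$. Substituting $\omega^q=\tau-\delta^qH(p)$ gives a polynomial in $p$ of degree at most $qD\deg h$ that vanishes on $\mathcal P$. By Lemma 2 and the choice of $R$, it is zero.

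The ring $\mathbb C[[p]]$ has no zero divisors, and $H$ has no constant term. So for some $\zeta$ we have the formal identity

$$Q(p,\varphi)=0,\qquad \varphi=\Phi(H(p)),\qquad \Phi(s)=\zeta(\tau-\delta^qs)^{1/q}.\tag{4}$$

Note that $\Phi'(0)\ne0$.

*Step 3: differentiation.* The monomial $\mu$ is not a product of two nonconstant regular monomials. Indeed, their $x$-variables would split $V$ into two nonempty parts. Some edge $e$ joins these parts, and then $y_e$ divides both factors.

Fix $i\notin J$, and consider the ring of series whose monomials are regular in block $i$. For such a series $g$, let $g|_i$ be the result of setting $p^i=0$. Let $\partial_i g$ be the coefficient of $\mu(p^i)$, which is a series in the other blocks. By the previous paragraph,

$$\partial_i(gg')=(\partial_ig)\,g'|_i+g|_i\,(\partial_ig').$$

The operator $\partial_i$ annihilates the coefficient of each power of $\omega$ in $Q$. By Lemma 1, $\varphi$ lies in our ring and

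$$\partial_i\varphi=|\mathrm{Aut}\,F|\cdot\Phi'(H|_i)\ne0.$$

Applying $\partial_i$ to (4) therefore gives

$$\frac{\partial Q}{\partial\omega}(p,\varphi)\Big|_i=0.$$

This is an identity of the form (4) with one block fewer, and its polynomial obeys the same restrictions in the remaining blocks. We may thus repeat the argument.

Let $I$ be any set of $D$ blocks outside $J$, and set their variables to zero. The resulting polynomial $Q|_I$ and its first $D$ derivatives in $\omega$ all vanish at $\omega=\varphi|_I$. By Taylor's formula, $Q|_I=0$.

Finally, pick a monomial of $Q$. It involves at most $D$ blocks. Since $r=2D+k$, we can choose $I$ to avoid these blocks and $J$. The monomial then survives in $Q|_I$, a contradiction. ∎

The complete ternary tree $T_k$ of height $k$ has pathwidth $k$ (Ellis et al., 1994). This gives the hierarchy.

**Corollary 1.** *For every $k\ge2$, the property $t(T_k,G)>1/2$ is determined by color refinement. It is decided by bounded size networks of order $k+1$, but not of order $k$.*

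## 5 Sharing the weights across sizes

We now require the same weights for all $n$, so the scaling of the basis matters. Let $\bar B^\gamma$ impose the equalities of the pattern $\gamma$ but none of its inequalities (see Godfrey et al., 2023). Let $s(\gamma)$ be the number of parts of $\gamma$ that contain only input indices. This is the number of summations that $\bar B^\gamma$ performs.

An *$\alpha$-network* has layers that combine the operators $n^{-\alpha s(\gamma)}\bar B^\gamma$, with weights and biases independent of $n$. The change of basis between $B^\gamma$ and $\bar B^\gamma$ does not depend on $n$, so $\alpha=0$ corresponds to the basis of Maron et al. (2019a). At order 2, $\alpha=1$ gives the fifteen normalized operations of their Appendix A.

A *ReLU message passing network* (Gilmer et al., 2017) starts from constant node features and performs $T$ rounds

$$h_u\leftarrow \Psi_j\Bigl(h_u,\sum_{u'\sim u}M_j(h_u,h_{u'})\Bigr).$$

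It outputs $\rho(\sum_uh_u)$. Here $M_j$, $\Psi_j$ and $\rho$ are fixed ReLU multilayer perceptrons.

**Theorem 3.** *Let $k\ge2$ and let $\alpha\in[0,1]$ be rational. Consider the functions computed on all graphs by a single $\alpha$-network of order $k$.*

*(a) If $\alpha<1$ and $(k,\alpha)\ne(2,0)$, they include every ReLU message passing network. The polynomial invariants among them are exactly those with $\mathrm{pw}(f)<k$.*

*(b) If $(k,\alpha)=(2,0)$, the polynomial invariants among them are exactly those of the form $a(n)+b(n)|E(G)|$, with polynomials $a,b$.*

*(c) If $\alpha=1$, they are bounded, and they include $t(F,\cdot)$ exactly when $\mathrm{pw}(F)<k$.*

In cases (b) and (c), no network computes $\mathbf 1^TA^2\mathbf 1$, although two linear rounds of message passing do.

*Proof.* The conditions on pathwidth are necessary by Theorem 1. In the constructions, signed values pass through layers as $\sigma(X)-\sigma(-X)$.

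*(c)* All normalized operators have max-norm at most one, so the output is bounded. The network of Proposition 1(a) is a 1-network.

*(a)* We use the identity

$$A_{uu'}X=\sigma\bigl(X-Z(1-A_{uu'})\bigr)-\sigma\bigl(-X-Z(1-A_{uu'})\bigr),\qquad |X|\le Z.\tag{5}$$

Messages, evaluated on all pairs of nodes, are bounded by $Bn^T$ for a constant $B$.

First let $\alpha=0$ and $k\ge3$. Replicating a tensor of order at most 2 along a new index and then summing multiplies it by $n$. We can therefore form $Bn^T(1-A)$ and use (5) to discard the messages on non-edges. The remaining steps are sums and entrywise perceptrons. In the same way we can run Proposition 1(a) with sums in place of averages and $Z=n^{|V|}$, and then multiply by $c_F(n)$.

Next let $\alpha=a/b\in(0,1)$ in lowest terms, and take a tensor of order between 1 and $k-1$. Replicating it along a new index and pooling that index multiplies it by $n^{1-\alpha}$. Placing it on a diagonal and pooling the new index multiplies it by $n^{-\alpha}$. Since $a$ and $b-a$ are coprime and positive, these operations generate every integer power of $n^{1/b}$. Scalars are rescaled by passing through order one.

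Thus exact sums, exact averages and multiplication by $n^{\pm1}$ are available when the output has order below $k$. This suffices for Proposition 1(a). For message passing, positive homogeneity gives

$$M_j(h,h')=n^T\tilde M_j(n^{-T}h,n^{-T}h',n^{-T}),$$

where $\tilde M_j$ is $M_j$ with each bias multiplied by the last argument. Rescale the node features, apply $\tilde M_j$ to all pairs, use (5) with $Z=B$, sum, and scale back.

*(b)* Functions of the stated form are computed by replication and summation. Conversely, suppose that a 0-network of order 2 computes $f$, and that some $F$ in (1) has at least two edges. Use test graphs with $r=1$ and $w=0$. Let all of $x,y,z$ vary over integers at least 2, so that $n$ varies too.

Give $x_v$ the weight $\deg_F(v)$, give $y_e$ the weight $-1$, and give $z$ and $n$ the weight 0. All class sizes have weight 0, and $\mu$ has weight $|E|\ge2$. The substitution $n=z+\sum_v|U_v|$ is invertible and preserves weights. So, by Lemma 1, $f$ has a monomial of weight at least 2 as a polynomial in $x,y,z$.

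By induction over the layers, an order-1 channel is constant on classes. Likewise, an entry of an order-2 channel $X$ depends only on the two classes, equality and adjacency. Let $X^\circ_{UU'}$ be its value on distinct non-adjacent nodes of classes $U,U'$. For $vv'\in E$, write its value on adjacent nodes as $X^\circ_{U_vU_{v'}}+\Delta_{vv'}$, and call $\Delta_{vv'}$ a *jump*. For $u\in U_v$,

$$\sum_{u'}X_{uu'}=X_{uu}+\sum_{U'}\bigl|U'\setminus\{u\}\bigr|\,X^\circ_{U_vU'}+\sum_{v'\sim v}\frac{|U_{v'}|}{y_{vv'}}\,\Delta_{vv'}.\tag{6}$$

For isolated $u$ the last sum is absent, and column sums are similar. These formulas also show that, for each of the finitely many gate patterns, all frozen values are polynomials in $x,y,z$.

The jumps are bounded independently of the parameters. Indeed, off the diagonal, each basis operator other than the identity and the transpose outputs a function of at most one of the two nodes. So only these two operators transmit jumps. They do so with fixed weights, and $\sigma$ is 1-Lipschitz.

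Let $K$ be the number of gate patterns, let $D$ bound all degrees, and fix $R>(m+1)DK$. One gate pattern occurs on at least a fraction $1/K$ of the grid $\lambda[R]^{m+1}$ for infinitely many integers $\lambda$. By Lemma 2, its output polynomial is $f$. By the same lemma, for each of its jump polynomials $\Delta$, the coefficients of $p\mapsto\Delta(\lambda p)$ stay bounded as $\lambda\to\infty$. Hence all its jump polynomials are constant.

The monomial $|U_{v'}|/y_{vv'}$ has weight 1. Every basis operator is composed of copying, row or column sums, and sums of order-1 tensors. The last of these only multiply values by class sizes. By (6) and induction, every monomial of every frozen value has weight at most 1. This contradicts the monomial found in $f$. ∎

Message passing with products in its updates counts homomorphisms from every tree. By Theorem 1, no fixed tensor order reproduces all such networks at bounded size, under any normalization.

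## References

- P. Barceló, E. Kostylev, M. Monet, J. Pérez, J. Reutter, J. P. Silva. The logical expressiveness of graph neural networks. ICLR, 2020.
- P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.
- C. Cai, Y. Wang. Convergence of invariant graph networks. ICML, 2022.
- J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- R. Curticapean, H. Dell, D. Marx. Homomorphisms are a good basis for counting small subgraphs. STOC, 2017.
- H. Dell, M. Grohe, G. Rattan. Lovász meets Weisfeiler and Leman. ICALP, 2018.
- J. Díaz, M. Serna, D. Thilikos. Counting H-colorings of partial k-trees. *Theoretical Computer Science*, 2002.
- Z. Dvořák. On recognizing graphs by numbers of homomorphisms. *Journal of Graph Theory*, 2010.
- P. Dwivedi, B. Pago, T. Seppelt. Lower bounds in algebraic complexity via symmetry and homomorphism polynomials. Preprint, 2026.
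- J. Ellis, I. Sudborough, J. Turner. The vertex separation and search number of a graph. *Information and Computation*, 1994.
- F. Geerts, J. Reutter. Expressiveness and approximation properties of graph neural networks. ICLR, 2022.
- J. Gilmer, S. Schoenholz, P. Riley, O. Vinyals, G. Dahl. Neural message passing for quantum chemistry. ICML, 2017.
- C. Godfrey, M. Rawson, D. Brown, H. Kvinge. Fast computation of permutation equivariant layers with the partition algebra. arXiv:2303.06208, 2023.
- P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- M. Grohe, G. Rattan, T. Seppelt. Homomorphism tensors and linear equations. ICALP, 2022.
- M. Grohe, E. Rosenbluth. Are targeted messages more effective? LICS, 2024.
- D. Herbst, S. Jegelka. Higher-order graphon neural networks: approximation and cut distance. ICLR, 2025.
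- S. Khalife, A. Basu. On the power of graph neural networks and the role of the activation function. Preprint, 2023.
- B. Komarath, A. Pandey, C. S. Rahul. Monotone arithmetic complexity of graph homomorphism polynomials. ICALP, 2022.
- M. Lanzinger, P. Barceló. On the power of the Weisfeiler–Leman test for graph motif parameters. ICLR, 2024.
- S. Liang, R. Srikant. Why deep neural networks for function approximation? ICLR, 2017.
- H. Maron, H. Ben-Hamu, N. Shamir, Y. Lipman. Invariant and equivariant graph networks. ICLR, 2019a.
- H. Maron, H. Ben-Hamu, H. Serviansky, Y. Lipman. Provably powerful graph networks. NeurIPS, 2019b.
- D. Neuen. Homomorphism-distinguishing closedness for graphs of bounded treewidth. STACS, 2024.
- E. Rosenbluth, J. Tönshoff, M. Grohe. Some might say all you need is sum. IJCAI, 2023.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 1968.
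- S. Yao, E. Levin, M. Díaz. Any-dimensional invariant universality. arXiv:2605.23156, 2026.

## Appendix A: Exact multiplication of integers

We multiply integers $X,Y\in[0,M]$ in depth $2\ell$ and width $O(M^{1/\ell})$ by standard digit extraction (cf. Liang & Srikant, 2017). Put $b=\lfloor M^{1/\ell}\rfloor+1$, so that $b^\ell>M$. Start with remainder $r=X$ and accumulator $a=0$. For $j=\ell-1,\dots,0$, compute

$$\beta_i=\sigma(r-ib^j+1)-\sigma(r-ib^j),\qquad 1\le i<b.$$

This is the indicator of $r\ge ib^j$. Then update

$$r\leftarrow r-b^j\sum_i\beta_i,\qquad a\leftarrow a+b^j\sum_i\sigma\bigl(Y-M(1-\beta_i)\bigr).$$

Each round takes two layers, preserves $a+rY=XY$, and leaves $0\le r<b^j$. At the end $a=XY$. Proposition 1(b) uses $M=n^{|V|}$.

## Appendix B: Readout by maxima

The experiments of Maron et al. (2019a) use a nonlinear readout. For each channel of the last equivariant layer, it takes the maximum over each equality pattern and feeds these maxima to fully connected layers. We allow both these maxima and the sums, and count all layers in $L$ and $W$. The pathwidth boundary and the width bound of Theorem 1 persist.

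**Proposition 4.** *Let $\mathrm{pw}(f)\ge k$. For large $n$, an order-$k$ network with this readout that computes $f$ on $n$-node graphs satisfies $n\le(2LW)^{CL}$, where $C=C(f,k)$.*

*Proof.* Among the graphs in (1) of pathwidth at least $k$, choose $F$ with the most vertices. There are at most $\mathrm b(k)W$ maxima. Use $r=2k\,\mathrm b(k)W$ blocks, no clique, and parameters $(x,y)=kp$ with $p\in[R]^{rm}$, where $R$ is chosen below. Suppose that $n\ge rm(kR)^m+k$. All parameters, including $z$, are then at least $k$, so the same types occur at every grid point.

For each maximum, select the first maximizing type in a fixed order. The selected types meet at most $r/2$ blocks. By averaging, we can choose a block $i$ and fix the parameters of the other blocks so that block $i$ is avoided for at least half of the points $p^i\in[R]^m$.

On this slice, the gates and selected types are determined layer by layer by the signs of pre-activations and of differences of channel values. In each layer these are $O(W\theta^2)$ polynomials in $m$ variables. Let $D=O(L)$ bound their degrees and that of $f$. Since $\theta=O(W^k)$, the count in Proposition 3 leaves at most $K=(2LW)^{O(L)}$ possibilities, independently of $R$. Take $R=2mDK+1$.

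Some possibility that avoids block $i$ has density greater than $mD/R$. For it, the output is an affine combination of sums and of channel values at tuples outside block $i$. By Proposition 2, the coefficient of $\mu(x^i,y^i)$ in the output is zero. By Lemma 2, the same must hold for $f$.

On the other hand, a homomorphism from a graph $F'$ in (1) sends a union of components into block $i$. By Lemma 1, it contributes to this coefficient only if that union is isomorphic to $F$. Then $\mathrm{pw}(F')\ge k$, so $F'=F$ by the choice of $F$. The coefficient in $f$ is therefore $c_F(n)|\mathrm{Aut}\,F|\ne0$, a contradiction. Hence $n<rm(kR)^m+k\le(2LW)^{CL}$. ∎
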